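# The Minimax Exponent of Offline Policy Evaluation with Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation (OPE) in Markov decision processes whose rewards and transitions are unrestricted. The bias of the linear direct method is known to be a product of two residuals, one from the value function and one from the marginal density ratio. It has remained unclear how much accuracy this double robustness can deliver. We determine the minimax exponent when the two functions are Hölder smooth of any orders $\alpha,\beta\ge0$ in dimension $d$. The exponent has three regimes and is not symmetric in $\alpha$ and $\beta$. It equals $1/2$ if and only if $\alpha+\beta\ge d/2$ and $\beta(\alpha+d)\ge d^2/4$. The first condition is familiar from causal inference, while the second is caused by the dynamics. In particular, a smooth ratio can replace smoothness of the value function, but no finite smoothness of the value function can replace that of the ratio.

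## 1 Introduction

OPE asks for the value $J(\pi)$ of a policy $\pi$, given a fixed dataset collected by other means. A central difficulty is that the environment rarely fits the model used to evaluate it. Guarantees that leave the dynamics unrestricted are therefore of particular interest.

Miyaguchi (2021) gave such a guarantee. He showed that the asymptotic error of the linear direct method (DM) is an inner product of two residuals, associated with the value function $Q^\pi$ and the marginal density ratio $\nu/\mu$. He deduced that tile coding converges polynomially whenever $\nu/\mu$ is Lipschitz. His identity requires an invertibility condition called *compatibility*, and he left open whether compatible features of higher order yield faster rates.

In this paper, we ask for the best rate attainable by any estimator. Suppose $Q^\pi$ is $\alpha$-smooth and $\nu/\mu$ is $\beta$-smooth on $[0,1]^d$. The product form of the bias suggests that only $\alpha+\beta$ matters, as it does for the root-$n$ threshold of treatment effects (Robins et al., 2008, 2009). We show that this is false, and that

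$$
\text{minimax error}\ \approx\ n^{-1/2}+n^{-(\alpha+\beta)/d}+\epsilon_n\,(n\epsilon_n)^{-2\beta/d},\qquad \epsilon_n:=n^{-\frac{\alpha}{2\alpha+d}}.\qquad\text{(informal)}
$$

Here $\epsilon_n$ is the error of estimating a smooth function at one point. It enters because the dynamics can make the policy value depend statistically on a tiny region that the target policy never visits. Table 1 compares the result with earlier guarantees.

**Table 1:** Exponents of nonparametric OPE. An exponent $\rho$ means error $n^{-\rho+o(1)}$.

| | Smoothness | Additional cond. | Exponent | Lower bound for $J(\pi)$ |
|---|---|---|---|---|
| Miyaguchi (2021) | $\beta=1$ | none | $1/(2d+1)$ | no |
| Chen and Qi (2022) | $\alpha$ | bounded transition density | $\alpha/(2\alpha+d)$, for $Q^\pi$ | no |
| Kallus and Uehara (2022) | $\alpha\beta>d^2/4$ | nuisances learned at regression rates | $1/2$ | efficiency bound |
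| Our result | all $\alpha,\beta$ | none | Equation (2) | matching |

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses related work and Section 5 concludes. Full proofs are in the appendix.

## 2 Preliminary

### 2.1 Basic Notation

Let $\mathcal X=[0,1]^d$ be the state-action space. We write $\langle g\rangle_p$ for the mean of $g$ under $p$, and $\|g\|_p$ for its $L^2(p)$-norm when $p$ is a probability measure.

For $s>0$, the Hölder ball $C^s(L)$ consists of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. The ball $C^0(L)$ consists of all measurable functions bounded by $L$. Put

$$a:=\alpha/d,\qquad b:=\beta/d,\qquad \kappa:=\alpha/(2\alpha+d).$$

For $K\ge1$, let $\mathcal P_K$ be the coarsest dyadic partition of $\mathcal X$ into at least $K$ equal cubes. Let $V_K$ be the space of piecewise polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ on $\mathcal P_K$. Its Lebesgue-orthogonal projection $\Pi_K$ satisfies $\|g-\Pi_Kg\|_\infty\le CK^{-s/d}$ for $g\in C^s(L)$, $s\in\{\alpha,\beta\}$. Constants $C$ never depend on the sample size or the instance.

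### 2.2 Problem Setup

The environment and the target policy induce a transition kernel $P$ on $\mathcal X$, a known initial density $p_0$, and rewards in $[0,1]$ with mean $\bar r$. Fix $\gamma\in(0,1)$ and let $A:=I-\gamma P$. Then

$$Q^\pi:=A^{-1}\bar r,\qquad J(\pi):=\langle Q^\pi\rangle_{p_0},\qquad \nu:=(1-\gamma)\sum_{h\ge0}\gamma^hp_0P^h.$$

The data are $n$ independent transitions $(x,r,x')$ with $x\sim\mu$ and $x'\sim P(x,\cdot)$. The action in $x'$ is drawn from $\pi$. With $w:=\nu/\mu$, every bounded $g$ satisfies

$$(1-\gamma)\langle g\rangle_{p_0}=\langle w\,Ag\rangle_\mu.\tag{1}$$

### 2.3 Assumptions

**Assumption 1** (Exploration). *The unknown density $\mu$ satisfies $1/L\le\mu\le L$.*

**Assumption 2** (Smoothness). *$Q^\pi\in C^\alpha(L)$ and $w\in C^\beta(L)$.*

**Definition 1** (Minimax error). *Let $\mathcal E_n:=\inf_{\hat J}\sup\mathbb E|\hat J-J(\pi)|$. The infimum is over possibly randomized estimators, and the supremum is over all instances satisfying Assumptions 1 and 2.*

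Nothing further is required of $P$ or $\bar r$. Our lower bounds use a single action. A finite action set gives finitely many copies of the cube and changes none of the results.

## 3 Main Results

We first state the minimax exponent and interpret it. We then give the three propositions behind it.

### 3.1 The Minimax Exponent

**Theorem 1.** *For all $d\ge1$, $\alpha,\beta\ge0$ and $\gamma\in(0,1)$, there is $L_0$ such that, for every $L\ge L_0$, we have $\mathcal E_n=n^{-\rho+o(1)}$, where*

$$\rho=\min\left\{\frac12,\ \ \frac{\alpha+\beta}{d},\ \ \frac{\alpha d+2\beta(\alpha+d)}{d(2\alpha+d)}\right\}.\tag{2}$$

*Proof.* The third entry equals $\kappa+2b(1-\kappa)$. Combine Propositions 2 and 4 below. $\square$

#### 3.1.1 Implications and Interpretations

**Double robustness is asymmetric.** If only the ratio is smooth ($\alpha=0$), then $\rho=\min\{1/2,\beta/d\}$. If only the value function is smooth ($\beta=0$), then $\rho=\alpha/(2\alpha+d)$. In the latter case, averaging $Q^\pi$ over a smooth initial density is as hard as estimating it at a point, even with uniform data and a bounded ratio.

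**A second threshold.** The parametric exponent requires $\beta(\alpha+d)\ge d^2/4$ as well as $\alpha+\beta\ge d/2$. Take $d=10$ and a Lipschitz ratio. The sum rule suggests that $\alpha\ge4$ is enough, and multiplying regression rates asks for $\alpha>25$. The true threshold is $\alpha=15$. In general, the third entry of (2) is strictly the smallest exactly when $\beta d<2\alpha^2$ and $\beta(\alpha+d)<d^2/4$.

**The dynamics cause the difficulty.** The lower bounds hold when $\mu$ is known and uniform. Nor does a bounded marginal density of $x'$ remove the third regime. A region where the dynamics contract as $x\mapsto x/2$ gives the same lower bound with $\kappa$ replaced by $(\alpha+\log_2(1/\gamma))/(2\alpha+d)$, which tends to $\kappa$ as $\gamma\to1$ (Remark 1).

### 3.2 Lower Bounds

**Proposition 2.** *Let $L\ge L_0$ and $\varepsilon>0$. There are $c,c_\varepsilon>0$ such that, for all large $n$,*

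$$\mathcal E_n\ge\max\{cn^{-1/2},\ c_\varepsilon n^{-a-b-\varepsilon},\ c\,\epsilon_n(n\epsilon_n)^{-2b}\}.$$

*Proof.* (Sketch.) For the last term, interleave two kinds of states at scale $h$. The target policy visits only the first kind, with probability of order $h^\beta$. Their transitions carry a signal of size $\epsilon_n$. States of the second kind cancel this signal in the data. They keep $Q^\pi$ smooth by also leading to an undetectable spike of height $\epsilon_n$. Only pairs of nearby observations reveal the signal, so it stays hidden while $n^2h^d\epsilon_n^2\lesssim1$. See Appendix A. $\square$

### 3.3 Compatible Features and the Upper Bound

A feature mapping $\phi$ is *compatible* if $\langle\phi\,(A\phi)^\top\rangle_\mu$ is invertible. The limit of linear DM is then the unique $Q^\sharp$ in the span of $\phi$ with $\langle\phi\,(\bar r-AQ^\sharp)\rangle_\mu=0$.

**Proposition 3.** *For every $j\ge1$, there is a feature mapping of dimension at most $Cj$ whose span contains $V_j$ and which is compatible with every instance satisfying Assumption 1. If Assumption 2 also holds, then*

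$$\|Q^\sharp-Q^\pi\|_\infty\le Cj^{-a},\qquad |\langle Q^\sharp\rangle_{p_0}-J(\pi)|\le Cj^{-a-b}.$$

The proof is in Appendix B. It settles the compatibility question, but it controls only the bias. Proposition 2 shows that the sampling error cannot always be as small.

**Proposition 4.** *For every $\varepsilon>0$, there is an estimator with $\mathbb E|\hat J-J(\pi)|\le C_\varepsilon n^{-\rho+\varepsilon}$ on every instance satisfying Assumptions 1 and 2.*

*Proof.* (Sketch.) Simulate the projected dynamics of Proposition 3 and keep, as unknowns, the nodes at which the simulation would run out of data. Repeating this on coarser grids gives a shrinking hierarchy of unknowns. A level with fewer unknowns can be tested against the Bellman equation at a finer resolution, using pairs of nearby observations.

The resulting linear system is too noisy for a perturbation bound in operator norm. We show instead that its noise contracts covariance matrices in a Schatten norm. Combining independent copies of the system with complex weights then makes plug-in inversion accurate. See Appendices C and D. $\square$

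## 4 Related Work

Kallus and Uehara (2022) obtain efficient OPE from a product of nuisance rates, and Uehara et al. (2021) derive such rates under completeness conditions. Chen and Qi (2022) determine minimax rates for the function $Q^\pi$ under a bounded transition density. Van der Laan and Kallus (2026) estimate the ratio under its realizability alone. Amortila et al. (2026) analyze linear DM under value realizability and invertibility. These results do not determine the minimax error of $J(\pi)$ over the classes considered here.

For treatment effects and missing data, the threshold $\alpha+\beta=d/2$ and the use of resolutions finer than $1/n$ are due to Robins et al. (2008, 2009). Hiding a signal with states that the target policy never visits follows Foster et al. (2022); see also Jia et al. (2024). Their results concern general function classes under concentrability. Our construction works with full coverage and smoothness of both functions.

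Several ingredients of the estimator are classical. These are sup-norm stable approximation (Gordon, 1995), stability through oversampling (Jetter et al., 1999), signed random walks (Forsythe and Leibler, 1950), trajectories assembled from transitions (Fonteneau et al., 2010), double sampling (Baird, 1995), and split-sample instruments (Angrist and Krueger, 1995). Our complex weights are related to the bias corrections of Stefanski (1989). Controlling a random matrix through its powers follows Bai and Yin (1986).

## 5 Concluding Remarks

We have determined the minimax exponent of OPE for all Hölder orders of the value function and the density ratio, with no other condition on the environment. The two kinds of smoothness enter the bias of linear DM symmetrically, but they are not statistically interchangeable.

**Limitation.** Theorem 1 leaves factors $n^{o(1)}$ undetermined and does not establish efficiency. It assumes independent transitions, whereas Miyaguchi (2021) allows mixing data. The estimator uses $\alpha$, $\beta$ and $L$, and its constants are too large for practice.

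**Future Work.** Long trajectories carry information that independent transitions do not, and may change the exponent. Adaptive and practical versions of the estimator are also of interest.

# A Proof of Proposition 2

We use Le Cam's method. Suppose two priors, indexed by $\omega=\pm1$, satisfy $\omega(J(\pi)-J_0)\ge t$ almost surely. If the two mixture laws of the data are within total variation $1/2$, then $\mathcal E_n\ge t/4$. Bernoulli rewards with constant mean $1/2\pm cn^{-1/2}$ give the first bound.

For the other bounds, let $\mu$ be uniform, so $w=\nu$. We use disjoint cubes in the interior of $\mathcal X$, called *boxes*. Each box $B_l$ carries two functions:

- a smooth bump $0\le\chi_l\le1$, supported inside the box and equal to one on the concentric half-size box;
- a smooth density $\varrho_l$, supported in the half-size box and equal to a positive constant on the quarter-size box.

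One fixed box $B_*$ is a sink. Every unspecified transition draws $x'$ from $\varrho_*$.

Given $\Delta$ with $\|\Delta\|_\infty\le1/8$, let rewards be Bernoulli with mean $1/2+A\Delta$, independent of $x'$ given $x$. Then $Q^\pi=J_0+\Delta$, where $J_0=1/(2(1-\gamma))$. We set $\Delta=0$ wherever it is unspecified. Disjoint smooth bumps of width $h$ and height $O(h^s)$ have bounded $C^s$-norm, which will verify Assumption 2.

## A.1 The Bound $\epsilon_n(n\epsilon_n)^{-2b}$

Take fixed boxes $B_0,B_1,B_+,B_-$ and a box $B_2$ of side $n^{-1/(2\alpha+d)}$. Let $p_0=\varrho_0$ and $\eta=c\epsilon_n$ with $c$ small. Set

$$\Delta=\pm\chi_\pm/8\ \text{ on }B_\pm,\qquad \Delta=\omega\eta\chi_2/2\ \text{ on }B_2.$$

Divide $B_1$ dyadically into cells of side $h$, where $h^d\asymp(n\epsilon_n)^{-2}$. Cut each cell in half. An independent fair coin declares one half *good* and the other *bad*. With probability $\chi_1(x)$, a state $x\in B_1$ draws its successor according to the following table.

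| | $\varrho_+$ | $\varrho_-$ | $\varrho_2$ |
|---|---|---|---|
| good | $(1+\omega\eta)/2$ | $(1-\omega\eta)/2$ | $0$ |
| bad | $(1-2\omega\eta)/4$ | $(1+2\omega\eta)/4$ | $1/2$ |

Both rows give $\Delta(x')$ the mean $\omega\eta/8$. The average of the two rows does not depend on $\omega$.

With probability $h^\beta\chi_0(x)$, a state $x\in B_0$ picks a uniform cell and jumps into its good half, according to a rescaled fixed smooth bump density.

Define $\Delta=\gamma P\Delta$ on $B_1$ and then on $B_0$, so that rewards there are fair coins. This gives $\Delta=\gamma\omega\eta\chi_1/8$ on $B_1$. On $B_0$, it gives $\Delta=c'\omega\eta h^\beta\chi_0$, with $c'$ between two positive constants. Hence $Q^\pi\in C^\alpha(L_0)$ and

$$\omega(J(\pi)-J_0)\gtrsim\epsilon_nh^\beta\asymp\epsilon_n(n\epsilon_n)^{-2b}.$$

The target policy never reaches a bad half or $B_2$. Its density is a combination of fixed smooth densities and bumps of width $h$ and height $O(h^\beta)$. Thus $w\in C^\beta(L_0)$.

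Assign an observation to a cell if it starts in that cell or enters it from $B_0$. The law of the assignments depends on neither $\omega$ nor the coins, and each cell has probability $O(h^d)$. Given the assignments, different cells are independent under either mixture.

A cell with one observation has the same mixture law under both hypotheses. A cell with $k\ge2$ observations contributes at most $Ck\eta^2$ to the Kullback–Leibler divergence, by convexity and the table. Among unassigned observations, only those starting in $B_2$ depend on $\omega$, and each contributes at most $C\eta^2$. The total divergence is therefore at most

$$C\eta^2\left(n^2h^d+n\operatorname{vol}(B_2)\right)\le Cc^2.$$

Pinsker's inequality finishes the proof. $\square$

**Remark 1.** Suppose $\zeta:=\log_2(1/\gamma)<d$. Make $B_2$ a fixed box, with coordinates centered in it, and let $x\in B_2$ move to $x/2$ with probability $\chi_2(x)$. The marginal density of $x'$ is now bounded. With $h_0=n^{-1/(2\alpha+d)}$, set $\Delta=\omega\eta\chi_2F(|x|/h_0)$ on $B_2$. Here $F>0$ is smooth, constant near zero, and equal to $t^{-\zeta}$ for $t\ge1$.

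Then $A\Delta=0$ on $B_2\cap\{|x|\ge2h_0\}$, and $\langle\Delta\rangle_{\varrho_2}=\omega\eta'/2$ with $\eta'\asymp\eta h_0^\zeta$. Use $\eta'$ in the table and take $h^d\asymp(n\epsilon_nh_0^\zeta)^{-2}$. The same proof gives the bound with $\epsilon_nh_0^\zeta$ in place of $\epsilon_n$.

## A.2 The Bound $n^{-a-b-\varepsilon}$

Fix $m\ge3$ and take boxes $B_0,\dots,B_m$ that are translates of one another. Divide the quarter-size box of $B_l$ into cells $(j,l)$ of side $h$, where $h^d\asymp n^{-1-2/m}$. Let $\psi_{j,l}$ be a copy, rescaled to that cell, of a nonzero smooth bump $\psi$. We take $|\psi|\le1$ and $\psi$ odd under a coordinate reflection.

Independently for each $j$, draw signs $s_{j,0},\dots,s_{j,m}$ uniformly subject to their product being $\omega$. Let $p_0=(1-c)\varrho_*+c\varrho_0$, with $c=c(m)$ small.

From $x\in B_0$, draw $x'$ with density $\varrho_1\,(1+h^\beta\chi_0(x)\sum_js_{j,0}\psi_{j,1})$. For $1\le l<m$, translate $B_l$ to $B_{l+1}$, reflecting cell $(j,l)$ if $s_{j,l}=-1$. Put

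$$\Delta=ch^\alpha\gamma^{m-l}\sum_js_{j,l}\cdots s_{j,m}\psi_{j,l}\quad\text{on }B_l,\quad1\le l\le m.$$

On $B_0$, put $\Delta=\gamma P\Delta=c'\omega h^{\alpha+\beta}\chi_0$, where $c'>0$ is independent of $h$. Rewards are then fair coins outside $B_m$. For $l\ge1$, we have $\nu=c(1-\gamma)\gamma^l\varrho_l(1+h^\beta\sum_j\pm\psi_{j,l})$ on $B_l$. Thus Assumption 2 holds with $L_0$ independent of $m$, and $\omega(J(\pi)-J_0)\gtrsim h^{\alpha+\beta}$.

For $l\ge1$, the sign $s_{j,l}$ affects only observations starting in cell $(j,l)$. The probability that some $j$ has observations in all $m$ of its cells is at most $h^{-d}(nh^d)^m\to0$. Otherwise, for each $j$, the data involve only a proper subset of the signs. Such subsets have the same law under both hypotheses. Hence $\mathcal E_n\gtrsim n^{-(a+b)(1+2/m)}$, and $m$ is arbitrary. $\square$

# B Proof of Proposition 3

Call the cubes of $\mathcal P_j$ *blocks*. Split each into $M^d$ equal *tiles*, whose centers are the *nodes* of grid $j$. The constant $M$ is chosen below. For a vector $f$ of nodal values, let $p_f\in V_j$ be its blockwise least-squares polynomial fit. For $x$ in the tile of node $c$, define

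$$\Phi f(x)=\phi(x)^\top f:=f(c)+p_f(x)-p_f(c).$$

The map $\Phi$ interpolates at nodes and reproduces $V_j$.

Rescale a block to the unit cube. The normalized Gram matrix of the monomials at the nodes converges to a positive definite matrix as $M\to\infty$. So the coefficient of each $f(c)$ in $p_f$ has gradient $O(M^{-d})$. Consequently, $\phi_c$ is supported in its block and differs from the indicator of its tile by at most $C_0M^{-d-1}$, with $C_0$ independent of $M$. For large $M$, we get $\|\phi(x)\|_1\le2$ and hence $\|Q^\pi-\Phi Q^\pi\|_\infty\le Cj^{-a}$.

For a transition starting in the block of $c$, put

$$v_c:=\mathbf e_c+\phi_c(x)\{\gamma\phi(x')-\phi(x)\}.$$

If $x$ is in the tile of $c$, then $\|v_c\|_1\le\gamma+C_1/M$. Otherwise, $\|v_c\|_1\le1+C_1M^{-d-1}$. Any average of these vectors with weight at least $1/(2L^2M^d)$ on the tile therefore has $\ell^1$-norm at most

$$1-\frac{1-\gamma-C_1/M}{2L^2M^d}+\frac{C_1}{M^{d+1}}=:\bar\gamma^2.\tag{3}$$

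Fix $M$ so that $\bar\gamma<1$. Under $\mu$, the tile has conditional probability at least $1/(L^2M^d)$ in its block.

The equations defining $Q^\sharp=\Phi\theta^\sharp_j$ can be written as

$$\theta(c)=\mathbb E[\phi_c(x)r+v_c^\top\theta\mid x\in\text{block of }c].\tag{4}$$

By (3), this is a sup-norm contraction, which proves compatibility. The nodal values of $Q^\pi$ satisfy (4) up to $Cj^{-a}$, which proves the first bound. Finally, (1) and orthogonality to $V_j$ give the error identity of Miyaguchi (2021),

$$(1-\gamma)\{J(\pi)-\langle Q^\sharp\rangle_{p_0}\}=\langle(w-\Pi_jw)(\bar r-AQ^\sharp)\rangle_\mu=O(j^{-a-b}).\qquad\square$$

# C Proof of Proposition 4

Decreasing $\beta$ enlarges the class, up to a change of $L$. We may therefore assume

$$\rho=\min\{a+b,\ \kappa+2b(1-\kappa)\}\le1/2.$$

Put $\vartheta:=\min\{2b,1/2\}$, and note that $\kappa+b\le\rho\le\kappa+\vartheta$.

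Fix an integer $S$, on which constants may depend. For a large integer $q$, let $N=q^S$, $\delta=N^{-\rho}$ and $n_0=\lceil\ln^2N\rceil$. We show that $Nq^4$ transitions suffice for error $Cq^{3/2}\delta$ with probability $1-o(1)$, uniformly over instances. The proposition follows by taking $S$ large and using the median of $O(\ln n)$ independent repetitions, clipped to $[0,1/(1-\gamma)]$.

## C.1 Levels

Level $i\in\{0,\dots,I\}$, $I:=2S$, has a weight $\lambda_i$, a budget $m_i$ and a grid $j_i$. Their logarithms to base $N$ interpolate linearly between the following values. An extra level $I+1$ has the same parameters as level $I$.

| $i$ | $\log_N\lambda_i$ | $\log_Nm_i$ | $\log_Nj_i$ |
|---|---|---|---|
| $0$ | $2\rho-\vartheta$ | $1$ | $1$ |
| $S$ | $2\rho-2b$ | $\min\{1,2-4b\}$ | $1$ |
| $I$ | $2\kappa$ | $2\kappa$ | $1-2\kappa$ |

Define

$$D_i:=\frac{m_ij_i}N,\quad K_i:=\frac{N^2}{m_i},\quad\Lambda_K:=\delta^{-2}K^{-2b},\quad\sigma_i:=\frac{D_i^\vartheta}{\lambda_i},\quad\sigma_i':=1\vee\frac{D_i^{1-\vartheta}}{\lambda_i}.$$

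**Lemma 5.** *The following hold.*

1. *The sequences $\lambda_i,m_i,j_i$ are nonincreasing, with consecutive ratios at most $q$, and $1\le D_i\le m_i\le N$.*
2. *$\Lambda_{K_i}\le\min\{\lambda_i,j_i^{2a}\}$ for all $i$, and $\lambda_i\le j_i^{2a}$ for $i\ge S$.*
3. *For $k,k'\ge i$ and $1\le K\le N$,*

$$\lambda_i^2\sigma_k\sigma'_{k'}\le m_i,\qquad\Lambda_KK^\vartheta\sigma_k'\le N,\qquad\Lambda_KK^{1-\vartheta}\sigma_k\le N.$$

*Proof.* Parts 1 and 2 are linear in the exponents and hold at the three rows of the table.

For part 3, consider the exponents of $(D_i^\vartheta/\lambda_i,\ D_i^{1-\vartheta}/\lambda_i,\ \lambda_i^2/m_i)$. They equal

$$(2\vartheta-2\rho,\ 1-2\rho,\ 4\rho-2\vartheta-1)\ \text{ at }i=0,S,\qquad(-2\kappa,-2\kappa,2\kappa)\ \text{ at }i=I.$$

The first two are nonincreasing in $i$. The sum of the first and third is nonpositive, as is the sum of all three. This proves the first inequality. The other two follow from $\Lambda_KK^\vartheta\le N^{2\rho}$ and $\Lambda_KK^{1-\vartheta}\le N^{2\rho+1-2\vartheta}$. $\square$

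## C.2 Simulating the Projected Dynamics

For now, suppose fresh transitions are available on request, either from $\mu$ or conditioned on any block. Section C.4 counts the requests.

A *step* at node $c$ takes $n_0$ fresh transitions from its block. It averages $\phi_c(x)r$ to obtain a reward, and averages $v_c$ to obtain a vector $v$. If $\|v\|_1>\bar\gamma^2$, it resets $v$ to zero. By (3) and Chernoff's bound, this has probability at most $e^{-n_0/C}$. The step then moves to $c'$ with probability $|v(c')|/\bar\gamma$, with multiplier $\bar\gamma\operatorname{sign}v(c')$. With the remaining probability, which is at least $1-\bar\gamma$, it terminates at a cemetery point $\dagger$. All functions vanish at $\dagger$.

Let $\theta_j$ be the fixed point of the expected step on grid $j$. By contraction, $\|\theta_j-\theta_j^\sharp\|_\infty\le Ce^{-n_0/C}$, which is smaller than every power of $1/N$.

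A *run* from a point $y$, stopped at a node set $U$, first chooses $c$ with probability $|\phi_c(y)|/2$ and multiplier $2\operatorname{sign}\phi_c(y)$, terminating otherwise. It then takes steps until it arrives in $U\cup\{\dagger\}$. It returns its endpoint $Y$, the product $W$ of its multipliers, and the sum $R$ of its rewards, each weighted by the preceding multipliers. A run from $\dagger$ returns $(\dagger,0,0)$. Both $W$ and $R$ are bounded, and optional stopping gives

$$\mathbb E[R+W\theta_j(Y)]=\Phi\theta_j(y).\tag{5}$$

We now construct node sets $U_i$ on grid $j_i$ and laws $\varpi_i$ on $U_i\cup\{\dagger\}$. Let $U_0$ contain all nodes of grid $N$. Given a fresh transition, choose $Y_0=c$ with probability $|\phi_c(x)-\gamma\phi_c(x')|/4$, and $Y_0=\dagger$ otherwise. Let $W_0$ be four times the corresponding sign. Then

$$\mathbb E[W_0g(Y_0)\mid x]=A\Phi g(x).\tag{6}$$

A *stage-$i$ run* uses grid $j_i$ and stops at $U_i$. Let $\mathsf T_i$ be its endpoint kernel and put

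$$\varpi_0:=\tfrac12\operatorname{Law}(Y_0)+\tfrac12\operatorname{Unif}(U_0),\qquad\varpi_i:=\tfrac12\varpi_{i-1}\mathsf T_i+\tfrac12\operatorname{Unif}(U_i),$$

with $\operatorname{Unif}(\emptyset)$ the point mass at $\dagger$. These laws are unknown, but we can sample from them.

To choose $U_i$ for $1\le i\le I$, start with the empty set. Perform $\lceil D_i\rceil n_0$ successive runs from fresh draws of $\varpi_{i-1}$, each stopped at the current set. After each run, add every node at which $n_0$ runs have taken a step. Finally, set $U_{I+1}=\emptyset$.

**Lemma 6.** *With probability $1-o(1)$, all the sets satisfy $|U_i|\le CD_i$. Moreover, for $1\le i\le I+1$, a fresh stage-$i$ run from $\varpi_{i-1}$ takes a step at any given node with probability at most $4/D_i$.*

*Proof.* Run lengths are dominated by independent geometric variables. So the construction of $U_i$ takes at most $CD_in_0$ steps on its grid with probability $1-o(1)$. Each added node accounts for at least $n_0$ of them.

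Fix a node. Let $Z_t$ indicate that run $t$ takes a step there, and let $p_t$ be its conditional mean. The process $\exp\sum_t\{(1-e^{-1})p_t-Z_t\}$ is a supermartingale, and $\sum_tZ_t\le n_0$. Thus $\sum_tp_t\le4n_0$, except with probability $e^{-n_0}$. Enlarging the stopping set only shortens a run, so the final probability is at most every $p_t$. A union bound finishes the proof. The case $i=I+1$ is trivial because $D_{I+1}=1$. $\square$

From now on, condition on sets satisfying Lemma 6.

## C.3 The Estimator

The unknown is $f=(f_0,\dots,f_I)$, where $f_i\in\mathbb R^{U_i}$ and $f_{I+1}=0$. A *probe* is a random affine function $\ell(f)$, with gradient $\dot\ell$. We use two kinds.

- A *linking probe* at $c\in U_i$ performs a stage-$(i+1)$ run from $c$ and returns $f_i(c)-R-Wf_{i+1}(Y)$. At $\dagger$, it returns zero.
- A *level-$i$ Bellman probe* of a transition draws $(Y_0,W_0)$ and continues through stages $1,\dots,i$. It returns $Wf_i(Y)+R-r$, with multipliers and rewards accumulated from $W_0$ onward.

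We form three groups of statistics, all from fresh data.

**Links.** For each $0\le i\le I$, draw $\lceil q^2m_i\rceil$ points from $\varpi_i$. At each, take two independent linking probes $\ell,\ell'$. Average $\lambda_i\dot\ell\,\ell'(f)$ over the points.

**Fine tests.** For each $1\le i\le I$, take $q^2$ batches of transitions with independent Poisson$(N)$ sizes. Within each batch, consider every cube of $\mathcal P_{K_i}$ containing exactly two starting points $x_1,x_2$, in random order. Take level-$i$ Bellman probes $\ell,\ell'$ of these two transitions. Sum

$$\frac{2\Lambda_{K_i}}{q^2N^2}\,\Pi_{K_i}(x_1,x_2)\,\dot\ell\,\ell'(f)$$

over cubes and batches. Here $\Pi_K(\cdot,\cdot)$ is the projection kernel, which is bounded by $CK$.

**Coarse tests.** For each $K\in\{1,q,\dots,q^S\}$, let $\psi_K$ be a cube-wise Lebesgue-orthonormal basis of $V_K$. Average $\Lambda_K^{1/2}\psi_K(x)\ell(f)$ over $q^2N$ transitions with level-$0$ Bellman probes. Stack these vectors into $\hat y(f)$. Let $\hat{\mathsf B}$ be the linear part of an independent copy of $\hat y$.

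Let $\hat s(f)$ be the sum of all link and fine-test statistics. Consider the square linear system in $(u,f)$,

$$u+\hat y(f)=0,\qquad-\hat{\mathsf B}^\top u+\hat s(f)=0.\tag{7}$$

Form $T$ independent copies of (7), keeping the sets $U_i$ fixed. Add them with the complex weights $z_1,\dots,z_T$ of Lemma 9, applied with $C_*=S+1$. Solve the combined system and output

$$\hat J:=\operatorname{Re}\langle\Phi\hat f_0\rangle_{p_0}.$$

If the system is singular or the data run out, output zero.

## C.4 Number of Transitions

Direct requests to $\mu$ total $O(Nq^2)$ with probability $1-o(1)$. In the fine tests of level $i$, the probed starting points have intensity at most $Cq^2(N^2/K_i)\mu=Cq^2m_i\mu$.

Stage-$k$ runs are needed only at levels $i\ge k-1$. Hence, in each phase after $U_k$ is built, their starting points have intensity at most $Cq^3m_k\varpi_{k-1}$. This includes the construction of later sets, since $D_in_0\le qm_i$. By Lemma 6, the expected number of these runs stepping at a given node is at most

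$$Cq^3m_k/D_k=Cq^3N/j_k.$$

Within a phase, the runs come in independent groups of at most two. Chernoff's bound therefore gives the same order simultaneously for all nodes. The construction of $U_k$ adds at most $n_0$ runs per node. With probability $1-o(1)$, no run has more than $n_0$ steps.

Thus stage $k$ requests at most $Cn_0^2q^3N/j_k$ transitions per block. A constant fraction of $Nq^4$ transitions supplies at least $Nq^4/(Cj_k)$ per block with probability $1-o(1)$. Give each stage, and the direct requests, a separate such fraction. The procedure on finite data then agrees with the idealized one with probability $1-o(1)$.

## C.5 Population Analysis

Let $y=\mathbb E\hat y$, $s=\mathbb E\hat s$ and $\mathsf B=\mathbb E\hat{\mathsf B}$. Write $\bar\ell_i^{\,\rm link}(f)$ and $\bar\ell_i(f)$ for the conditional means of the two probes, given $c$ and $x$ respectively. Then $s$ is half the gradient of

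$$\mathcal L_0(f):=\sum_{i=0}^I\lambda_i\|\bar\ell_i^{\,\rm link}(f)\|_{\varpi_i}^2+\sum_{i=1}^I\Lambda_{K_i}\sum_{E\in\mathcal P_{K_i}}e^{-N\mu(E)}\int_E\{\Pi_{K_i}(\mu\bar\ell_i(f))\}^2\,dx.$$

The exponential factors lie in $[e^{-L},1]$ because $K_i\ge N$. Put $\mathcal L:=\mathcal L_0+\|y\|^2$, and denote its quadratic part by $\|f\|_{\mathsf H}^2=f^\top\mathsf Hf$. Let $f^\circ_i$ be the restriction of $\theta_{j_i}$ to $U_i$.

**Lemma 7.** *We have $\mathsf H\succ0$ and $\mathcal L(f^\circ)\le Cq$. Moreover, $|\langle\Phi f_0\rangle_{p_0}|\le Cq\delta\|f\|_{\mathsf H}$ for all $f$.*

*Proof.* By (5), $\bar\ell_i^{\,\rm link}(f^\circ)=\theta_{j_i}-\Phi\theta_{j_{i+1}}$ on $U_i$. This vanishes for $i<S$, where the grids coincide. Otherwise it is $O(j_{i+1}^{-a})$ by Proposition 3, while $\lambda_i\le qj_{i+1}^{2a}$. Similarly, (5) and (6) give $\|\bar\ell_i(f^\circ)\|_\infty\le Cj_i^{-a}$, while $\Lambda_{K_i}\le j_i^{2a}$. Finally, $y(f^\circ)$ is negligible, because the residual of linear DM on grid $N$ is orthogonal to $V_N$. Hence $\mathcal L(f^\circ)\le Cq$.

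For a stage-$i$ run, let $H_ig:=\mathbb E[Wg(Y)]$, as a function of the starting point. This operator is bounded in sup-norm. It is also bounded from $L^2(\varpi_i)$ to $L^2(\varpi_{i-1})$, since $\varpi_{i-1}\mathsf T_i\le2\varpi_i$. With $\Delta_i:=f_i-H_{i+1}f_{i+1}$, we have

$$f_i=\sum_{k=i}^IH_{i+1}\cdots H_k\Delta_k,\qquad\lambda_k\|\Delta_k\|_{\varpi_k}^2\le\|f\|_{\mathsf H}^2.\tag{8}$$

In particular, $\mathsf H\succ0$.

Let $G_i:=A\Phi H_1\cdots H_if_i$ be the linear part of $\bar\ell_i(f)$. By (6), (8) and the monotonicity of $\lambda_i$,

$$\|G_0-G_i\|_\mu\le C\lambda_i^{-1/2}\|f\|_{\mathsf H},\qquad\|G_0\|_\mu\le C\lambda_I^{-1/2}\|f\|_{\mathsf H}.\tag{9}$$

By (1), it remains to bound $\langle wG_0\rangle_\mu$. Expand $w$ in successive differences of its projections at the resolutions $1,q,\dots,N,K_1,\dots,K_I$. The term at resolution $K$ belongs to $V_K$ and has $L^2$-norm at most $CqK^{-b}$.

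Each coarse term contributes at most $CqK^{-b}\Lambda_K^{-1/2}\|f\|_{\mathsf H}=Cq\delta\|f\|_{\mathsf H}$. For the term at $K_i$, split $G_0=G_i+(G_0-G_i)$. The fine test bounds the first part in the same way. The second part is bounded by (9) and $\Lambda_{K_i}\le\lambda_i$. The remainder $w-\Pi_{K_I}w$ contributes at most $CK_I^{-b}\lambda_I^{-1/2}\|f\|_{\mathsf H}\le C\delta\|f\|_{\mathsf H}$. $\square$

## C.6 Sampling Error

Use the coordinates $(u,\mathsf H^{1/2}(f-f^\circ),t)$, where $t$ multiplies the constant terms of (7). Multiply the second equation by $\mathsf H^{-1/2}$ and append the equation $t=1$. The system then has right-hand side $\mathbf e_{\rm last}$ and a random matrix $\hat\Gamma$ with mean

$$\Gamma=\begin{pmatrix}\Gamma_0&h\\0&1\end{pmatrix},\qquad\Gamma_0=\begin{pmatrix}\mathrm{Id}&\mathsf W\\-\mathsf W^\top&\mathrm{Id}-\mathsf W^\top\mathsf W\end{pmatrix}.$$

Here $\mathsf W=\mathsf B\mathsf H^{-1/2}$ is a contraction and $h=(y(f^\circ),\mathsf H^{-1/2}s(f^\circ))$. Since $\mathcal L_0$ is the squared norm of an affine map whose Gram matrix is at most $\mathsf H$, we have $\|h\|^2\le\mathcal L(f^\circ)$. Direct multiplication shows

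$$\Gamma_0^{-1}=\begin{pmatrix}\mathrm{Id}-\mathsf W\mathsf W^\top&-\mathsf W\\\mathsf W^\top&\mathrm{Id}\end{pmatrix},\qquad\text{so}\qquad\|\Gamma^{-1}\|^2\le Cq.\tag{10}$$

Write $\hat\Gamma=\Gamma+\sum_\iota(Z_\iota-\mathbb EZ_\iota)$. There is one summand for each link point, each cube in each Poisson batch, and each coarse-test transition. The summands are independent and have rank at most one. Let $p=1/\vartheta\in[2,\infty]$ and define

$$\tau:=\sup\Big\{\Big\|\sum_\iota Z_\iota\Omega Z_\iota^\top\Big\|_{S_p}:\ \Omega\succeq0\text{ Hermitian},\ \|\Omega\|_{S_p}\le1\Big\},\tag{11}$$

where $S_p$ is the Schatten norm.

**Lemma 8.** *$\mathbb E\tau^k\le C_kq^{-2k}$ for every fixed $k$.*

*Proof.* There are boundedly many families of summands, so we treat one at a time. Each summand has the form $\eta_\iota g_\iota g_\iota'^\top$, with both vectors zero for an unused cube. For links and fine tests at level $i$, put $\bar m=q^2m_i$; then $|\eta_\iota|\le\bar\eta:=C\lambda_i/\bar m$. For coarse tests at resolution $K$, put $\bar m=q^2N$; then $|\eta_\iota|\le\bar\eta:=\Lambda_K^{1/2}/\bar m$.

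Say that a family of vectors has *type* $(D,\lambda)$ if

$$\|g_\iota\|^2\le CD/\lambda,\qquad\mathbb E\sum_\iota g_\iota g_\iota^\top\preceq(C\bar m/\lambda)\,\mathrm{Id}.$$

The vectors $\psi_K(x)$ have type $(K,1)$. The constant part $\ell(f^\circ)\mathbf e_{\rm last}$ of a probe has type $(1,1)$.

Expand the linear part of a level-$i$ probe using (8). The piece involving $\Delta_k$, $k\ge i$, has type $(D_k,\lambda_k)$. Indeed, $\varpi_k(c)\ge1/(CD_k)$ gives $\|\Delta_k\|_\infty^2\le CD_k\|\Delta_k\|_{\varpi_k}^2$, which proves the first condition. The second holds because the nodes at which a probe evaluates $f_{i'}$ have intensity at most $C\bar m\varpi_{i'}$.

For a bounded number of pieces, $(\sum_tX_t)\Omega(\sum_tX_t)^*\preceq C\sum_tX_t\Omega X_t^*$. We may therefore assume that $g_\iota$ and $g'_\iota$ each have a single type, say $(D,\lambda)$ and $(D',\lambda')$. In all cases, $\bar m\ge q^2(D\vee D')$.

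We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For independent positive semidefinite matrices of size $D_*$ and norm at most $R_*$, it gives

$$\Pr\Big(\Big\|\sum X_\iota\Big\|\ge t\Big)\le D_*2^{-t/R_*}\qquad\text{for }t\ge6\Big\|\mathbb E\sum X_\iota\Big\|.$$

Here $D_*\le CN$. It follows that $\|\sum g_\iota g_\iota^\top\|\le\xi\bar m/\lambda$ and $\|\sum g'_\iota g_\iota'^\top\|\le\xi\bar m/\lambda'$, where every fixed moment of $\xi$ is bounded uniformly in $q$.

The positive map in (11) has $S_\infty$-norm $\|\sum Z_\iota Z_\iota^\top\|$ and $S_1$-norm $\|\sum Z_\iota^\top Z_\iota\|$. These are at most $C\xi\bar\eta^2\bar m/(\lambda\lambda')$ times $D'$ and $D$, respectively. Riesz–Thorin interpolation between $S_\infty$ and $S_1$ bounds its $S_p$-norm by

$$C\xi\,\bar\eta^2\bar m\cdot\frac{D^\vartheta}{\lambda}\cdot\frac{D'^{1-\vartheta}}{\lambda'}.$$

For $\hat s$, $\hat y$ and $\hat{\mathsf B}^\top$, this is at most $C\xi q^{-2}$ times, respectively,

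$$\frac{\lambda_i^2\sigma_k\sigma'_{k'}}{m_i},\qquad\frac{\Lambda_KK^\vartheta\sigma'_k}N,\qquad\frac{\Lambda_KK^{1-\vartheta}\sigma_k}N.$$

All three are at most one by Lemma 5. $\square$

Lemma 8 and (10) verify the hypothesis of Lemma 9 below. Let $\check\Gamma$ be the combined matrix. By Lemma 7,

$$\langle\Phi(\hat f_0-f_0^\circ)\rangle_{p_0}=v^\top\check\Gamma^{-1}\mathbf e_{\rm last}$$

for a fixed vector $v$ with $\|v\|\le Cq\delta$. Lemma 9 bounds this by $Cq^{3/2}\delta$ with probability $1-o(1)$. Proposition 3 gives $|\langle\Phi f_0^\circ\rangle_{p_0}-J(\pi)|\le CN^{-a-b}\le C\delta$. This proves Proposition 4. $\square$

# D Inversion with Complex Weights

**Lemma 9.** *For every positive integer $C_*$, there are $z_1,\dots,z_T\in\mathbb C$ summing to one with the following property. Let $\Gamma$ be an invertible real matrix of size at most $q^{C_*}$. Let $\hat\Gamma=\Gamma+\sum_\iota(Z_\iota-\mathbb EZ_\iota)$, with finitely many independent bounded real summands. Suppose that $\tau$ in (11) satisfies*

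$$\mathbb E(\tau\|\Gamma^{-1}\|^2)^k\le C_kq^{-k}\quad\text{for every }k.$$

*Put $\check\Gamma:=\sum_tz_t\hat\Gamma_t$ for independent copies $\hat\Gamma_t$. Then, for fixed real unit vectors $v,v'$, with probability $1-O(1/q)$ the matrix $\check\Gamma$ is invertible and $|v^\top\check\Gamma^{-1}v'|\le2\|\Gamma^{-1}\|$.*

*Proof.* Let $k_*=4C_*+3$. We first find weights summing to one such that

$$\sum_tz_t^l\bar z_t^{l'}=0\qquad\text{whenever }l\ne l',\ \ l+l'\ge2,\ \ 0\le l,l'\le k_*.\tag{12}$$

Put $\Psi(z):=(z^l\bar z^{l'})_{0\le l'<l\le k_*}$. Finite sums of values of $\Psi$ form a group, because rotating $z$ by all $(k_*+1)$-th roots of unity gives values summing to zero. By linear independence of monomials, no nonzero real linear functional of $\Psi$ is constant. So the derivatives of $\Psi$ at finitely many points span the target space. The group therefore has an interior point and is the whole space. In particular, it contains the vector with $(1,0)$-coordinate one and all other coordinates zero.

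Let $X_\iota:=\sum_tz_t(Z_{\iota,t}-\mathbb EZ_\iota)$ and $\Theta:=-\Gamma^{-1}\sum_\iota X_\iota$, so that $\check\Gamma=\Gamma(\mathrm{Id}-\Theta)$.

Cumulants add over independent copies. By (12) and centering, a joint cumulant of $l$ entries of $X_\iota$ and $l'$ entries of $\bar X_\iota$ vanishes whenever $l\ne l'$ and $l,l'\le k_*$. The moment–cumulant formula gives the same conclusion for joint moments.

For $k\le k_*$, expand $v^\top\Theta^kv'$ over index sequences $(\iota_1,\dots,\iota_k)$. Two terms are orthogonal unless their index multisets agree. Each multiset has at most $k!$ orderings, so

$$\mathbb E|v^\top\Theta^kv'|^2\le k!\sum_{\iota_1,\dots,\iota_k}\mathbb E|v^\top\Gamma^{-1}X_{\iota_1}\cdots\Gamma^{-1}X_{\iota_k}v'|^2=k!\,\mathbb E\,v^\top\mathcal S^k(v'v'^\top)v,$$

where $\mathcal S(\Omega):=\Gamma^{-1}(\sum_\iota X_\iota\Omega X_\iota^*)\Gamma^{-\top}$.

For every fixed $\Omega\succeq0$, Jensen's inequality gives $(\mathbb EZ_\iota)\Omega(\mathbb EZ_\iota)^\top\preceq\mathbb E[Z_\iota\Omega Z_\iota^\top]$. Hence the $S_p$-norm of $\mathcal S$ on positive semidefinite matrices is at most $C\|\Gamma^{-1}\|^2(\sum_t\tau_t+\mathbb E\tau)$, where $\tau_t$ corresponds to copy $t$. We conclude that

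$$\mathbb E|v^\top\Theta^kv'|^2\le Cq^{-k},\qquad1\le k\le k_*,\tag{13}$$

for all real unit vectors $v,v'$.

Sum (13) over coordinate vectors and apply Markov's inequality. With probability $1-O(1/q)$, we get $\|\Theta^k\|\le q^{C_*+(1-k)/2}$ for all $1\le k\le k_*$. In particular, $\|\Theta^{k_*}\|\le q^{-C_*-1}$. Thus $\check\Gamma$ is invertible and

$$\check\Gamma^{-1}=(\mathrm{Id}-\Theta^{k_*})^{-1}\sum_{k<k_*}\Theta^k\Gamma^{-1}=\sum_{k<k_*}\Theta^k\Gamma^{-1}+O(q^{-1}\|\Gamma^{-1}\|)$$

in operator norm. By (13) and Chebyshev's inequality, the terms with $k\ge1$ contribute at most $\|\Gamma^{-1}\|/2$ to $|v^\top\check\Gamma^{-1}v'|$, except with probability $O(1/q)$. The term $k=0$ contributes at most $\|\Gamma^{-1}\|$. $\square$
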